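# On distribution-free $PAC_n$ learning and compression by slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a class is $PAC_n$-learnable under arbitrary measures, uniformly over finite boxes, if and only if its *diagonal dimension* is finite. The same condition characterizes exact reconstruction: on a box with sides at most $w$, every concept can be recovered from a bounded number of its slices together with $O(\log^n w)$ points and bits. For $n\ge2$ this side information cannot always be bounded if the decoder does not know the box. If the box is known, $O(\log^* w)$ slices suffice alone, and boundedly many suffice when $n=2$.

## 1 Introduction

In the $PAC_n$-learning of Kuriyama and Takeuchi [12], a sample point reveals the target concept on all axis-parallel hyperplanes through it. They related this model to the $VC_n$-dimension of [4], and observed that such slices need not form an $\epsilon$-net. Chernikov and Towsner [5] later derived learnability from finite $VC_n$-dimension by a packing lemma (see also [13]). These results concern product measures, as does the theory of Coregliano and Malliaris [6].

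For $n=1$ much more is true. A VC-class is learnable under every measure. On a finite set, each of its concepts can be recovered exactly from boundedly many values. This is the compression theorem of Moran and Yehudayoff [14], whose model-theoretic form is uniform definability of types over finite sets [9].

In this article we determine when slices have these two properties. The only obstruction to either is a large diagonal that can be labelled arbitrarily while the rest of its box stays fixed (Theorems 5 and 7). For matrices the result is particularly simple: **the finite submatrices of a class can be recovered from boundedly many of their rows and columns if and only if these diagonals have bounded size** (Theorem 12). This is a combinatorial counterpart of the fact that a matrix of rank $r$ is determined by $r$ rows and $r$ columns. It differs from the compression studied in [7], which belongs to the model of [6], where only a sampled subgrid is seen.

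The learning theorem is a short application of the one-inclusion graph [11]. Boosting then gives compression to $O(\log w)$ slices, but the reduction to a constant in [14] needs finite VC-dimension, which is not available. Our main work is to replace that step.

## 2 Distribution-free $PAC_n$-learnability and diagonal dimension

Fix $X=\prod_{i<n}X_i$ and a nonempty class $\mathcal C\subset 2^X$. Sets are identified with their indicator functions.

A *box* is a product $A=\prod_{i<n}A_i$ of nonempty finite sets $A_i\subset X_i$. Its *width* is $\max_i|A_i|$. A *hyperplane* is a set $\{x\in X:x_i=b\}$, and a *slice* of $A$ is a nonempty intersection of $A$ with a hyperplane. For finite $T\subset X$, let $[T]$ be the smallest box containing $T$, and let $D(T)$ be the union of the hyperplanes meeting $T$. Logarithms have base 2, and $w\ge2$ throughout.

**Definition 1.** $\mathcal C$ is *distribution-free $PAC_n$-learnable* if for all $\epsilon,\delta>0$ there is $N$ with the following property. For every box $A$ and $m\ge N$ there is a function $H$, with values in $2^A$, such that
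$$\mu^m\big(\{\bar a\in A^m:\mu(H(\bar a,f|_{A\cap D(\bar a)})\,\triangle\, f)>\epsilon\}\big)\le\delta$$
for every $f\in\mathcal C$ and every probability measure $\mu$ on $A$.

We restrict to boxes, as the proof of [12, Theorem 5] does. This avoids questions of measurability. It also prevents a slice from naming the concept at points irrelevant to $\mu$.

**Definition 2.**

1. A *diagonal* is a finite set $\Delta\subset X$ whose points pairwise differ in every coordinate.
2. $\Delta$ is *shattered in place* if there are $2^{|\Delta|}$ members of $\mathcal C$ that agree on $[\Delta]\setminus\Delta$ and have distinct restrictions to $\Delta$.
3. The *diagonal dimension* $\operatorname{dd}(\mathcal C)$ is the supremum of the sizes of such diagonals.

Shattering in place passes to subsets, and $VC_n(\mathcal C)\le\operatorname{dd}(\mathcal C)\le VC(\mathcal C)$.

**Example 3.** Let $n\ge2$.

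1. The class of all subsets of $\{(u,\dots,u):u\in\omega\}\subset\omega^n$ has $VC_n$-dimension 1 and infinite diagonal dimension.
2. The rectangles of [12, Example 11] have diagonal dimension 1, although their VC-dimension is infinite.
3. The zero-one matrices of rank at most $r$ over a fixed field have diagonal dimension at most $2r$. Indeed, two of the witnesses differ on $[\Delta]$ by an identity matrix.
4. Let $P$ be a polynomial of degree at most $n$ on an $\mathbb F_2$-vector space. The functions $f_z(x)=P(x_0+\dots+x_{n-1}+z)$ form a class of diagonal dimension at most 1, since the sum of $f_z$ over a box with all sides 2 does not depend on $z$.

### 2.1 Learnability is equivalent to the finiteness of diagonal dimension

We use the following result of [11]. Given a class of VC-dimension at most $d$ on a finite set, join two members when they differ at exactly one point. The resulting *one-inclusion graph* has an orientation with all out-degrees at most $d$.

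**Lemma 4.** Suppose $\operatorname{dd}(\mathcal C)\le d$. There are guesses $\gamma_f(T,x)\in\{0,1\}$, for $f\in\mathcal C$, finite $T\subset X$ and $x\in X$, with the following properties.

1. $\gamma_f(T,x)$ depends on $f$ only through its restriction to $[T\cup\{x\}]\cap D(T)$.
2. For any sequence $p_0,\dots,p_m$, at most $d$ indices $r$ satisfy $\gamma_f(\{p_s:s\ne r\},p_r)\ne f(p_r)$.

*Proof.* For finite $S$, let $S^*$ consist of the points of $S$ that share no coordinate with another point of $S$. For each function $u$ on $[S]\setminus S^*$, put
$$\mathcal C_{S,u}=\{g|_{S^*}:g\in\mathcal C,\ g\supset u\}.$$
A set shattered by this class is a diagonal shattered in place by $\mathcal C$. So we may fix an orientation of its one-inclusion graph with out-degrees at most $d$.

If $x\in D(T)$, guess $f(x)$. Otherwise let $S=T\cup\{x\}$. Then $x\in S^*$ and $[S]\setminus\{x\}\subset D(T)$. Thus we know $u=f|_{[S]\setminus S^*}$, and we know $f|_{S^*}$ except at $x$. If only one member of $\mathcal C_{S,u}$ fits these values, guess its value at $x$. If two fit, they form an edge, and we guess the value of its head.

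In (2), the set $S$ is the same for all $r$. Distinct wrong guesses give distinct edges leaving $f|_{S^*}$. □

Let $\operatorname{err}(m)=\sup_A\inf_H\sup_{f,\mu}\mathbb E\,\mu(H\triangle f)$, with notation as in Definition 1. By Markov's inequality, learnability is equivalent to $\operatorname{err}(m)\to0$.

**Theorem 5.** $\mathcal C$ is distribution-free $PAC_n$-learnable if and only if $\operatorname{dd}(\mathcal C)<\infty$. If $\operatorname{dd}(\mathcal C)=d$ and $m\ge d$, then
$$\frac{d-1}{2e(m+1)}\le\operatorname{err}(m)\le\frac d{m+1}.$$

*Proof.* Let $H$ return the function $x\mapsto\gamma_f(\bar a,x)$. The sample and an independent test point are exchangeable, so Lemma 4 gives the upper bound.

Now let $\Delta$ be shattered in place, with $2\le|\Delta|\le m$, and take $A=[\Delta]$. Give mass $1/(m+1)$ to all but one of the points of $\Delta$, and the remaining mass to the last. Choose $f$ uniformly among the witnesses.

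Each point of mass $1/(m+1)$ is missed by the sample with probability at least $1/e$. In that case it lies outside $D(\bar a)$, and its label is a fair bit independent of the data. Hence $\operatorname{err}(m)\ge(|\Delta|-1)/(2e(m+1))$. If the dimension is infinite we can take $|\Delta|=m$, so $\operatorname{err}(m)\not\to0$. □

## 3 Compression by slices

In this section we pass from approximate prediction to exact reconstruction.

**Definition 6.**

1. A *$(k,s)$-message* over a box $A$ consists of at most $k$ hyperplanes meeting $A$, a sequence $Q$ of at most $s$ points of $A$, and at most $s$ bits.
2. A *decoder* is a function that returns a bit when given a message, a point $x$, and a labelling of those points of $[Q\cup\{x\}]$ that lie on the listed hyperplanes.
3. A message *represents $f$ on $A$* if, with the labelling supplied by $f$, the decoder returns $f(x)$ for every $x\in A$.

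The decoder is not told $A$. If $A$ has width at most $w$, there are at most $w^{O_n(k+s)}$ messages over $A$.

**Theorem 7.** The following are equivalent.

1. $\mathcal C$ is distribution-free $PAC_n$-learnable.
2. $\operatorname{dd}(\mathcal C)<\infty$.
3. There are a decoder and a constant $k$ such that every $f\in\mathcal C$ is represented on every box of width at most $w$ by a $(k,O(\log^n w))$-message.
4. The same holds with $(k,s)$-messages, where $k+s=o(w/\log w)$.

If $\operatorname{dd}(\mathcal C)\le d$ with $d\ge2$, then in (3) we can take $k=O_n(d^2\log d)$, and the other constant depends only on $n$ and $d$.

Counting messages and labellings of slices gives the following.

**Corollary 8.** If $n\ge2$ and $\operatorname{dd}(\mathcal C)\le d$, then $\big|\mathcal C|_A\big|\le2^{O_{n,d}(w^{n-1})}$ for every box $A$ of width at most $w$.

The order of the exponent is optimal: the class of all functions independent of $x_0$ has diagonal dimension 1. For comparison, the weaker assumption of finite $VC_n$-dimension gives the bound $2^{w^{n-\epsilon}}$ for some $\epsilon>0$ and large $w$ [4].

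### 3.1 Finite diagonal dimension implies compression

Fix $d\ge\max(2,\operatorname{dd}(\mathcal C))$, a box $A$ of width at most $w$, and $f\in\mathcal C$. Constants depend only on $n$ and $d$.

The idea is to let the decoder reconstruct the slices that boosting would have stored. Transitivity of reconstruction then takes the place of a VC bound. Transitivity plays a similar role in the proof of the Erdős–Sands–Sauer–Woodrow conjecture [2].

For $J\subset\{0,\dots,n-1\}$, a *$J$-flat* is obtained from $A$ by fixing the coordinates outside $J$. Its dimension is $|J|$. Its *facets* are obtained by fixing one more coordinate. A point has no facets.

**Definition 9.** An *instruction* has one of two forms.

1. A point $p\in A$ with the bit $f(p)$. It reads nothing, writes $\{p\}$, and has length 1.
2. A flat $F$ with sets $T_1,\dots,T_t\subset A$, each of size at most $3d$, such that for every $x\in F$ more than half of the guesses $\gamma_f(T_l,x)$ equal $f(x)$. It reads all the sets $[T_l\cup\{x\}]\cap D(T_l)$ with $x\in F$, writes $F$, and has length $t$.

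Write $U\vdash_\ell V$ if there is a sequence of instructions of total length at most $\ell$ such that each reads only points in $U$ or points written earlier, and every point of $V\setminus U$ is written.

This relation is monotone in $U$ and $\ell$. By concatenation, $U\vdash_\ell V$ and $U\cup V\vdash_{\ell'}W$ imply $U\vdash_{\ell+\ell'}V\cup W$.

Call a sequence $(F_r)$ of $J$-flats *skew* if, for each $i\notin J$, their $i$-th coordinates are pairwise distinct. For such a sequence put
$$B=\Big[\bigcup_rF_r\Big],\qquad O_r=B\setminus F_r.$$
When $|J|=n$, any number of copies of $A$ is skew, and $O_r=\emptyset$.

**Proposition 10.** For each $j\le n$ there are constants $q_j,k_j,c_j$ with the following property. In every skew sequence of at least $q_j$ $J$-flats, where $|J|=j$, there are a member $F_r$ and a union $E$ of at most $k_j$ facets of $F_r$ such that
$$O_r\cup E\vdash_{c_j\log^jw}F_r.$$
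Moreover, $q_j=O_n(d)$ and $k_j=O_n(d^2\log d)$.

*Proof.* For $j=0$ use one instruction of the first form. Let $j\ge1$. Let $q,k,c$ be the maxima of the constants already obtained, and put
$$\ell=c\log^{j-1}w,\qquad q_j=2^jq+3d+1.$$

Fix a skew sequence as in the statement. Say that a set $E$ *settles* a flat $G\subset F_r$ if
$$O_r\cup E\cup E_G\vdash_\ell G$$
for some union $E_G$ of at most $k$ facets of $G$.

For $J'\subsetneq J$, call $r$ *$J'$-good* if, for every nonempty set $\mathcal G$ of $J'$-flats in $F_r$, some union of at most $nq$ facets of $F_r$ settles at least $|\mathcal G|/q$ members of $\mathcal G$.

**Claim A.** For each $J'\subsetneq J$, fewer than $q$ indices fail to be $J'$-good.

*Proof of Claim A.* Suppose that $q$ indices fail, with witnesses $\mathcal G_r$. For these indices choose $G_r\in\mathcal G_r$ uniformly and independently. Let $E_r$ be the union of the facets
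$$\{x\in F_r:x_i=(G_s)_i\},\qquad s\ne r,\quad i\in J\setminus J',$$
where $(G_s)_i$ is the fixed $i$-th coordinate of $G_s$. Since $E_r$ is independent of $G_r$, it settles $G_r$ with probability less than $1/q$. So there is an outcome in which no $E_r$ settles $G_r$.

If $(G_r)$ is not skew, two members agree in a coordinate outside $J'$. This coordinate belongs to $J$, because $(F_r)$ is skew. Then $G_r\subset E_r$ for some $r$, a contradiction.

If $(G_r)$ is skew, let $B'=[\bigcup_rG_r]\subset B$. A point of $(B'\cap F_r)\setminus G_r$ differs from $G_r$ in a coordinate of $J\setminus J'$, and there it agrees with another $G_s$. Hence
$$B'\setminus G_r\subset O_r\cup E_r.$$
By the induction hypothesis some $E_r$ settles $G_r$, again a contradiction. □

We may therefore fix a set $R$ of $3d+1$ indices that are $J'$-good for all $J'\subsetneq J$.

**Claim B.** For some $r\in R$ there is a union $E$ of $O(\log w)$ facets of $F_r$ such that $O_r\cup E\vdash_{O(\log w)}F_r$.

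*Proof of Claim B.* Let $\mathcal T_r$ consist of the sets obtained by choosing one point from each $F_s$ with $s\in R\setminus\{r\}$. We first find $r\in R$ such that, for every probability measure $\nu$ on $F_r$, some $T\in\mathcal T_r$ satisfies
$$\nu(\{x:\gamma_f(T,x)\ne f(x)\})\le1/3.$$
If there is none, choose a counterexample $\nu_r$ for each $r$ and draw $p_r\sim\nu_r$ independently. The expected number of wrong guesses in Lemma 4(2) then exceeds $(3d+1)/3>d$, which is impossible.

For this $r$, the minimax theorem gives a distribution on $\mathcal T_r$ under which each $x\in F_r$ is guessed wrongly with probability at most $1/3$. Since $|F_r|\le w^n$, Hoeffding's inequality and a union bound give $T_1,\dots,T_t$, with $t=O(\log w)$, whose majority is correct everywhere on $F_r$.

These sets form an instruction. Every point it reads lies in $B$ and shares a coordinate with a point of some $T_l$. If the point read lies in $F_r$, skewness forces that coordinate to be in $J$. Thus everything read outside $O_r$ is covered by at most $3dnt$ facets of $F_r$. □

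Fix this $r$.

**Claim C.** If $E$ is a union of $K\ge1$ facets of $F_r$, then $O_r\cup E'\vdash_{O(K\ell)}E$ for some union $E'$ of at most
$$K'=2^nnq\big(1+q\ln((k+1)^nK)\big)$$
facets of $F_r$.

*Proof of Claim C.* Consider a set of at most $N$ $J'$-flats in $F_r$, where $J'\subsetneq J$. Apply goodness repeatedly to the members not yet settled. After at most $1+q\ln N$ steps all are settled, and each step uses at most $nq$ facets of $F_r$.

Let $\mathcal G_{j-1}$ be the given set of facets. For $b=j-1,\dots,0$, split $\mathcal G_b$ according to $J'$ and settle each part in this way. Let $\mathcal G_{b-1}$ consist of the facets making up the sets $E_G$ for $G\in\mathcal G_b$. Then $|\mathcal G_{b-1}|\le k|\mathcal G_b|$ and $\mathcal G_{-1}=\emptyset$.

Let $E'$ be the union of all facets of $F_r$ chosen in these steps. There are at most $K'$ of them, and for every $b$,
$$O_r\cup E'\cup\bigcup\mathcal G_{b-1}\ \vdash_{|\mathcal G_b|\ell}\ \bigcup\mathcal G_b.$$
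Concatenate these derivations in increasing order of $b$. □

Choose $k_j=O_n(d^2\log d)$ so that $K'\le K/2$ whenever $K>k_j$. Start with the facets of Claim B, and apply Claim C until at most $k_j$ remain. The numbers of facets decrease geometrically, so the lengths add up to $O(\ell\log w)=O(\log^jw)$. Concatenating in reverse order proves the proposition. □

*Proof of Theorem 7.* Theorem 5 gives (1)⇔(2), and (3)⇒(4) is clear.

Assume (2). Proposition 10 with $j=n$ gives a union $E$ of at most $k_n$ slices with $E\vdash_{O(\log^nw)}A$. The message lists their hyperplanes and the instructions. A flat is specified by one of its points and $n$ bits, so $O(\log^nw)$ points and bits suffice.

The decoder evaluates $x$ as follows. If $x$ lies on a listed hyperplane, it looks up the label. Otherwise it executes, at $x$ only, the first instruction writing $x$, and evaluates recursively the points needed for this. Those points lie in $E$ or are written by earlier instructions, so the recursion ends with the correct value. It stays inside $[Q\cup\{x\}]$. Membership in a flat is tested by its fixed coordinates, so no knowledge of $A$ is needed. This proves (3).

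Finally assume (4), and let $\Delta$ be shattered in place with $|\Delta|=w$. Each slice of $[\Delta]$ contains exactly one point of $\Delta$, and the witnesses agree at all its other points. So one message represents at most $2^k$ witnesses. Hence $2^w\le w^{O(k+s)}=2^{o(w)}$, which bounds $w$. □

### 3.2 The side information cannot be bounded

For $n=1$ both $k$ and $s$ can be constant [14]. We show that this fails for every $n\ge2$.

A class of partial functions *shatters* a set if every labelling of that set is the restriction of a member defined on all of it. By [1], for each $w$ there is a class $\mathcal P_w$ of partial zero-one functions on a $w$-point set with two properties. It shatters no pair, and any family of total functions containing an extension of each member has size at least $w^{(\log w)^{1-o(1)}}$.

**Example 11.** Let $n\ge2$. Put the classes $\mathcal P_w$ on disjoint sets, and let each $X_i$ be the union of these sets. For $p\in\bigcup_w\mathcal P_w$ define
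$$f_p(x)=\begin{cases}
0&\text{if }x_0\notin\operatorname{dom}p,\\
p(u)&\text{if }x=(u,\dots,u)\text{ and }u\in\operatorname{dom}p,\\
1&\text{otherwise.}
\end{cases}$$

This class has diagonal dimension at most 2. To see this, suppose that a three-point diagonal $\Delta$ is shattered in place. For each $x\in\Delta$ there is a nonconstant tuple in $[\Delta]\setminus\Delta$ with first coordinate $x_0$. So the witnesses agree on whether $x_0\in\operatorname{dom}p$. Since the label of $x$ varies, $x$ is a constant tuple and $x_0$ lies in all these domains. Then some $\mathcal P_w$ shatters three points, a contradiction.

Suppose that a decoder works with $(k,s)$-messages on boxes of width at most $w$. For $p\in\mathcal P_w$, represent $f_p$ on $(\operatorname{dom}p)^n$. On each slice of this box, $f_p$ equals 1 except possibly at the one constant tuple. The message and $k$ further bits therefore determine a total extension of $p$: run the decoder at every $(u,\dots,u)$, supplying the label 1 at nonconstant tuples. There are at most $w^{O(k+s)}$ such extensions, so
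$$k+s\ge(\log w)^{1-o(1)}.$$

## 4 Reconstruction on a known box

Example 11 uses the fact that the decoder does not know the box. When the box is known, the side information can be removed. As usual, $\log^*w$ is the number of times the logarithm must be applied to bring $w$ down to at most 1.

**Theorem 12.** Let $\operatorname{dd}(\mathcal C)\le d$, and let $A$ have width at most $w$. One can assign to each $f\in\mathcal C|_A$ a union $U_f$ of at most $K$ slices so that
$$f\longmapsto(U_f,f|_{U_f})$$
is injective, where

1. $K=O_{n,d}(\log^*w)$ for every $n$;
2. $K$ depends only on $d$ if $n=2$.

Conversely, if a constant $K$ works for all boxes, then $\operatorname{dd}(\mathcal C)<\infty$.

For $U\subset A$, let $V(U)$ be the space of real functions on $\mathcal C|_A$ that depend only on $f|_U$. The space $V(U\cup U')$ is spanned by products of members of $V(U)$ and $V(U')$. We will show that functions of few slices span $V(A)$. This is in the spirit of the polynomial method for Sauer's lemma; compare [10].

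**Lemma 13.** Let $B\subset A$ be a box of width at most $t$, where $t\ge2$. Then $V(B)$ is spanned by the spaces $V(U\cup Y)$, where $U$ is a union of $O_{n,d}(1)$ slices of $B$ and $Y\subset B$ has $O_{n,d}(\log^{n+1}t)$ points.

*Proof.* Let $P\subset\mathcal C|_B$ be nonempty. Theorem 7 uses at most $M=2^{O(\log^{n+1}t)}$ messages, so one message represents at least $|P|/M$ members of $P$. These have distinct restrictions to the union $U$ of its slices. Hence some restriction to $U$ occurs in $P$ at least once and at most $M$ times.

Among the members with this restriction, repeatedly choose a point where they disagree and keep those with the less frequent value. After at most $\log M$ steps one member remains. Its indicator on $P$ is therefore induced by a function in one of the stated spaces.

Start with $P=\mathcal C|_B$, remove the member found, and repeat. The functions obtained form a triangular basis of $V(B)$. □

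For $n=2$ we need one more step. We identify rows and columns with elements of $A_0$ and $A_1$. The choice of a smallest cell in Claim B below adapts an argument of Chen, Cheng and Tang [3].

**Lemma 14.** Let $n=2$. There is $k$, depending only on $d$, such that for every set $R$ of $d+1$ rows, $V(R\times A_1)$ is spanned by functions of $d$ of these rows and at most $k$ further points.

*Proof.* We consider classes $P\subset\mathcal C|_{R\times A_1}$. An *$i$-fibre* of $P$ is an equivalence class under agreement outside row $i$. A function has *degree at most $k$* if it is a sum of functions each depending on at most $k$ columns.

For $I\subset R$, call $P$ *$(I,k)$-robust* if it is nonempty and, on each $i$-fibre with $i\in I$, no indicator of a single member has degree at most $k$.

**Claim A.** Let $I\ne\emptyset$, let $M$ be a positive integer, and put $N=M|I|+1$. If $P$ is $(I,N(k+1))$-robust, then every $Q\subset P$ with $|Q|\ge|P|/M$ has an $(I,k)$-robust subset.

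*Proof of Claim A.* Suppose not. Then the members of $Q$ can be removed one at a time, so that each has an indicator of degree at most $k$ on its current $i$-fibre, for some $i\in I$.

By averaging, there are $i$ and an $i$-fibre $\Phi$ of $P$ in which at least $|\Phi|/(M|I|)$ members are removed using $i$. Their functions are triangular. So the space $W$ of functions of degree at most $k$ on $\Phi$ has dimension greater than $|\Phi|/N$.

Choose $S\subset\Phi$ maximizing $|S|-N\dim(W|_S)$. Comparison with the empty set shows that $S\ne\Phi$. Let $W_0$ consist of the members of $W$ vanishing on $S$. Maximality gives
$$|T|\le N\dim(W_0|_T)\qquad\text{for all }T\subset\Phi\setminus S.$$
Edmonds' theorem [8] says that a finite matroid satisfying $|T|\le N\operatorname{rank}(T)$ for all $T$ is a union of $N$ independent sets. Apply it to the evaluation functionals on $W_0$, all of which are nonzero. We obtain independent sets $T_1,\dots,T_N$ covering $\Phi\setminus S$.

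Fix $f\in\Phi\setminus S$. Each $T_l\cup\{f\}$ becomes independent after deleting at most one element other than $f$. So some $\varphi_l\in W_0$ equals 1 at $f$ and is nonzero at no more than one other member of $T_l$.

The product $\prod_l\varphi_l$ equals 1 at $f$ and is nonzero at no more than $N$ other members of $\Phi$. Each of these can be separated from $f$ by one column. Thus the indicator of $f$ on $\Phi$ has degree at most $Nk+N$, a contradiction. □

An *$I$-cube* in $P$ consists of distinct columns $y_i$, $i\in I$, and $2^{|I|}$ members of $P$ that take all combinations of values at the points $(i,y_i)$ and agree on the rest of $R\times\{y_i:i\in I\}$.

**Claim B.** If $k$ is large enough in terms of $|I|$, every $(I,k)$-robust class $P$ contains an $I$-cube.

*Proof of Claim B.* We use induction on $a=|I|$. The case $a=0$ is trivial. For $a\ge1$ put
$$\eta=\frac1{a2^{a+1}},\qquad s=\frac{2a^2}{\eta}.$$

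Join two members of $P$ if they lie in a common $i$-fibre for some $i\in I$. A *cell* is a connected component of the subgraph obtained by prescribing the values on at most $s$ columns. Choose a cell $P'$ of least cardinality, with column set $Y$.

For $i\in I$, each $i$-fibre of $P'$ is an $i$-fibre of $P$ cut down by the values on $Y$. Hence $P'$ is $(I,k-s)$-robust. In particular, its members do not all agree on some column $z$. It follows that $|Y|=s$, since otherwise prescribing $z$ too would give a smaller cell.

For $f\in P'$ and a set $Z$ of columns, let $E(f,Z)$ be the set of pairs $(i,y)\in I\times Y$ for which there are $g\in P'$ and $g'\in P$ such that

- $g$ and $g'$ lie in the same $i$-fibre and differ at $(i,y)$;
- both agree with $f$ on the columns in $Z$.

This set decreases as $Z$ grows. We show that
$$|E(f,Z)|\ge s-|Z|.\tag{$*$}$$
Take any $Y'\subset Y$ of size $|Z|+1$, and let $P''$ be the cell of $f$ for the columns $(Y\setminus Y')\cup Z\cup\{z\}$. Then $|P''|\ge|P'|$, and $P''\ne P'$ because its members agree on $z$. So $P''$ contains an edge from some $g\in P'$ to some $g'\notin P'$. As $P'$ is a component, $g$ and $g'$ differ in a column of $Y$, which must belong to $Y'$. Thus $E(f,Z)$ meets $I\times Y'$ for every such $Y'$, proving $(*)$.

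For each $f\in P'$ start with $Z=\emptyset$. As long as adding at most $a$ columns can remove more than $\eta s$ elements from $E(f,Z)$, add such columns. There are at most $a/\eta$ steps, so the final set $Z_f$ has size at most $s/2$. With $E_f=E(f,Z_f)$ we obtain
$$|E_f|\ge s/2,\qquad |E_f\setminus E(f,Z)|\le\eta s\quad\text{whenever }|Z|\le a.$$

There is $Q\subset P'$, of size at least $2^{-as}|P'|$, on which $E_f$ is a constant set $E$. Choose $i\in I$ occurring in at least $s/(2a)$ pairs of $E$. If $k$ is large enough, Claim A and the induction hypothesis give an $(I\setminus\{i\})$-cube in $Q$. Let $Z$ be its set of columns.

Since $2^{a-1}\eta s<s/(2a)$, some pair $(i,y)$ belongs to $E(f,Z)$ for every member $f$ of this cube. Necessarily $y\notin Z$. Replace each such $f$ by the corresponding $g$ and $g'$. Both agree with $f$ on $Z$. On column $y$, every $g$ has the values common to $P'$, and $g'$ differs from these exactly in row $i$. The resulting concepts form an $I$-cube. □

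An $R$-cube would shatter a diagonal of size $d+1$ in place. So, for some $k$ depending only on $d$, no class $P$ is $(R,k)$-robust.

Every nonempty $P$ therefore has a member whose indicator on some $i$-fibre has degree at most $k$. Multiply by the indicator of that fibre, which depends only on the other $d$ rows. This expresses the indicator of the member on $P$ by functions of the required kind. Removing members one at a time gives a triangular basis, as in Lemma 13. □

*Proof of Theorem 12.* Let $W_K$ be the span of the spaces $V(U)$, where $U$ is a union of at most $K$ slices of $A$. It is enough to show that $W_K=V(A)$. Indeed, we can then choose a basis of $V(A)$ consisting of indicators of sets $\{g:g|_U=u\}$. A nonzero term in its determinant assigns to each $f$ a different such set containing $f$.

For (1), apply Lemma 13 to $A$, then to each box $[Y]$ that arises, and so on. Each round adds $O(1)$ slices and replaces the width $t$ by $O(\log^{n+1}t)$. After $O(\log^*w)$ rounds the width is bounded, and boundedly many slices cover the last box.

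For (2), consider a function of $K\ge2$ rows and columns. Apply Lemma 14 repeatedly to the rows, and its transpose to the columns. The function becomes a sum of functions of at most $d$ rows, $d$ columns and $kK$ points. These points lie in a box of width at most $kK$. Applying Lemma 13 to that box, and covering each remaining point by a slice, gives
$$W_K\subset W_{O_d(\log^3K)}.$$
Hence $W_K=W_{K-1}$ whenever $K$ exceeds a constant depending only on $d$. Since $W_K=V(A)$ for $K\ge w$, this proves (2).

For the converse, let $\Delta$ be shattered in place with $|\Delta|=w$. On $[\Delta]$ its witnesses admit only $w^{O_n(K)}$ pairs $(U,f|_U)$. So $2^w\le w^{O_n(K)}$, which bounds $w$. □

We do not know whether $K$ in Theorem 12 can be bounded when $n\ge3$. The best exponent of $\log w$ in Theorem 7(3) is also open for $n\ge2$; by Example 11 it lies between 1 and $n$.
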